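\documentclass[10pt,conference,letterpaper]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{\LARGE \bf A direct proof of sufficient conditions for
$\ell_2$-performance of linear weakly-hard real-time control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns linear discrete-time systems whose switching follows
a finite graph in which every node has an incoming and an outgoing edge.
Control loops with weakly-hard real-time constraints on their input losses
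are of this type. Seidel, Lang, and Allg\"ower showed that one linear
matrix inequality (LMI) per edge suffices for asymptotic stability and a
prescribed bound on the $\ell_2$-gain. The available proofs first remove a
slack variable from the LMI and then pass to a Schur complement. We use
the slack variable as a change of state coordinates instead. In these
coordinates, the quadratic form of the unmodified LMI, evaluated along a
trajectory, equals the supplied energy minus the increment of a storage
function. Stability and the gain bound follow immediately, and one
completed square recovers the Lyapunov function of the original theorem.
For a bounded number of consecutive losses, we also deduce the lifted
analysis and state-feedback synthesis results.
\end{abstract}

\begin{keywords}
switched systems, linear matrix inequalities, weakly-hard constraints
\end{keywords}

\section{INTRODUCTION}
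A control input may fail to reach the actuator because a packet is dropped
or a computation overruns its deadline. Weakly-hard real-time (WHRT)
constraints \cite{Bernat} describe such failures deterministically, by
restricting the loss patterns within each window of a fixed length. The
admissible patterns can be generated by a finite graph, so that a linear
plant in closed loop becomes a constrained switched system (CSS).
Stability and stabilization under WHRT constraints are treated with linear
matrix inequalities (LMIs) in \cite{Blind,Lins17,Lins21}.

Seidel, Lang, and Allg\"ower \cite{Seidel} added performance guarantees,
building on results for arbitrary switching \cite{DB02,DRI02}. Their main
theorem \cite[Theorem~1]{Seidel} assigns a symmetric matrix $S_i$ and a
slack matrix $G_i$ to each node and imposes one LMI per edge. It concludes
asymptotic stability, a bound on the $\ell_2$-gain, and that
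$x^\top S_i^{-1}x$ is a Lyapunov function. Their lifted analysis and
synthesis theorems rest on this result.

We know of two proofs. The original one rescales the LMI, removes $G_i$ as
in \cite{DRI02}, and takes a Schur complement to reach a dissipation
inequality. Stability is quoted from \cite{Lins17}. The second proof, by
Lang, Seidel, and Allg\"ower \cite[Lemma~1, Theorems~1 and~2]{Lang}, covers
general quadratic performance. It removes $G_i$ by restricting the LMI to
a kernel, applies two Schur complements and a congruence transformation,
and then combines a stability lemma with a dissipativity theorem. Both
follow the usual pattern for LMIs with a slack variable
\cite{OBG99,OGB02}: the LMI is first converted into the classical bounded
real inequality for $S_i^{-1}$.

This paper shows that the conversion can be omitted. We write the state as
$x=G_iy$ and take the upper left block of the LMI as the storage function,
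that is, $y^\top(G_i+G_i^\top-S_i)y$. With this choice, the LMI evaluated
at one vector is already the required dissipation inequality. No variable
is eliminated, no Schur complement is taken, and no stability or
dissipativity theorem is quoted. We obtain all conclusions of
\cite[Theorem~1]{Seidel} under the same hypotheses.

The ingredients have precedents. Summing a dissipation inequality goes
back to Willems \cite{Willems}. Evaluating an LMI at a vector that contains
both the current and the next state is the elementary direction of the
approach via Finsler's lemma \cite{OS01}, which is applied to switched
systems in \cite{Fang}. Lyapunov functions of the form
$x^\top G^{-\top}PG^{-1}x$ are used by Guerra and Vermeiren \cite{Guerra}
for fuzzy models. Our contribution is the observation that the LMI of
\cite{Seidel} is already of this type, with $P=G_i+G_i^\top-S_i$, and the
short proof that results. The LMI conditions and the lifting are those of
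\cite{Seidel}.

Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:analysis}
contains the proof of the main theorem. Sections~\ref{sec:lifted}
and~\ref{sec:synthesis} derive the lifted analysis and synthesis results
from it. Section~\ref{sec:example} gives an example that can be checked by
hand, and Section~\ref{sec:conclusion} summarizes.

\subsection{Notation}
All matrices are real, and $\mathbb{N}_0=\{0,1,\dots\}$. We write $|\cdot|$
for the Euclidean norm, $\col(\cdot)$ for a stacked vector, and
$\diag(\cdot)$ for a block diagonal matrix. For a sequence of vectors,
$\|w\|^2=\sum_{k\ge0}|w_k|^2$. The symbols $\succ0$ and $\succeq0$ denote
positive definiteness and semidefiniteness of a symmetric matrix, and
$\ast$ stands for a block determined by symmetry.

\section{SETUP}\label{sec:setup}
The plant is
\begin{equation}\label{eq:plant}
\begin{aligned}
x_{k+1}&=Ax_k+Bu_k+B^ww_k,\\
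z_k&=Cx_k+Du_k+D^ww_k,
\end{aligned}
\end{equation}
with state $x_k$, applied input $u_k$, disturbance $w_k$, and performance
output $z_k$. Let $\mu_k=1$ if the control attempt at time $k$ succeeds
and $\mu_k=0$ otherwise. As in \cite{Seidel}, we take $\mu_0=1$. For a
feedback gain $K$, the applied input is
\begin{equation}\label{eq:input}
u_k=\mu_kKx_k+h(1-\mu_k)u_{k-1},
\end{equation}
where $h=0$ gives the zero strategy and $h=1$ the hold strategy.

\subsection{WHRT constraints}
A WHRT constraint $\lambda$ restricts $\mu$ on every window of $s$
consecutive instants, for instance by demanding at least $r$ successes.
We write $\mu\vdash\lambda$ if $\mu$ satisfies it, and call
\eqref{eq:plant}, \eqref{eq:input} with $\mu\vdash\lambda$ the \emph{WHRT
control system}. The type of constraint will not matter, since $\lambda$
enters only through a graph.

\begin{definition}[Graph]\label{def:graph}
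A graph $(\cV,\cE)$ consists of a finite set of nodes and a finite set of
labeled edges $e=(i,j,l)$, from node $i$ to node $j$ with label $l$, such
that each node has an incoming and an outgoing edge. A \emph{walk} is a
sequence of edges $e_k=(i_k,i_{k+1},l_k)$, $k\in\mathbb{N}_0$. A graph with
labels in $\{0,1\}$ is a \emph{WHRT graph} for $\lambda$ if each
$\mu\vdash\lambda$ is the label sequence of some walk.
\end{definition}

\subsection{Switched system}
Attach matrices $\cA_e,\cB_e,\cC_e,\cD_e$ to each edge of a graph. The
resulting CSS evolves along any walk according to
\begin{equation}\label{eq:css}
\begin{aligned}
x_{k+1}&=\cA_{e_k}x_k+\cB_{e_k}w_k,\\
z_k&=\cC_{e_k}x_k+\cD_{e_k}w_k,
\end{aligned}
\end{equation}
with $x_k\in\mathbb{R}^n$. The dimensions of $w_k$ and $z_k$ may depend on
the edge. In \cite[Theorem~1]{Seidel}, the graph is a WHRT graph and the
matrices depend only on the label $l$. For example, the zero strategy gives
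\[
\cA_e=A+lBK,\quad \cC_e=C+lDK,
\]
together with $\cB_e=B^w$ and $\cD_e=D^w$. The hold strategy takes the form
\eqref{eq:css} with the state $\col(x_k,u_{k-1})$.

\subsection{$\ell_2$-performance}
\begin{definition}[$\ell_2$-performance]\label{def:perf}
The CSS has $\ell_2$-per\-for\-mance with gain $\gamma$ if it is
asymptotically stable for $w=0$ and, along every walk,
$\|z\|^2<\gamma^2\|w\|^2$ whenever $x_0=0$ and $0<\|w\|<\infty$. The same
definition applies to the WHRT control system, with the sequences
$\mu\vdash\lambda$ in place of walks.
\end{definition}

We will establish stability in the strong form
\begin{equation}\label{eq:exp}
|x_k|^2\le c\rho^k|x_0|^2\qquad\text{for }w=0,
\end{equation}
with $c>0$ and $\rho\in(0,1)$ independent of $x_0$ and of the walk. A
\emph{Lyapunov function} is a function $x_k^\top P_{i_k}x_k$, with all
$P_i\succ0$, that strictly decreases in every step with $w_k=0$ and
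$x_k\neq0$.

\section{$\ell_2$-PERFORMANCE ANALYSIS FOR CSSs}\label{sec:analysis}
This section states and proves the main theorem. We allow edge-dependent
matrices, which does not affect the proof and lets us reuse the statement
later.

\subsection{$\ell_2$-performance analysis result}
\begin{theorem}[{\cite[Theorem~1]{Seidel}}]\label{thm:main}
Consider the CSS \eqref{eq:css} on a graph as in
Definition~\ref{def:graph}. Suppose that $n\times n$ matrices
$S_i=S_i^\top$ and $G_i$, $i\in\cV$, satisfy
\begin{equation}\label{eq:lmi}
M_e\coloneqq
\begin{bmatrix}
G_i+G_i^\top-S_i&\ast&\ast&\ast\\
0&\gamma I&\ast&\ast\\
\cA_eG_i&\cB_e&S_j&\ast\\
\cC_eG_i&\cD_e&0&\gamma I
\end{bmatrix}\succ0
\end{equation}
for all $e=(i,j,l)\in\cE$. Then the CSS has $\ell_2$-performance with gain
$\gamma$, it satisfies \eqref{eq:exp}, and
$V_k\coloneqq x_k^\top S_{i_k}^{-1}x_k$ is a Lyapunov function.
\end{theorem}

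\begin{proof}
Put $H_i\coloneqq G_i+G_i^\top-S_i$. Each node has an outgoing and an
incoming edge, so the diagonal blocks of \eqref{eq:lmi} give $H_i\succ0$
and $S_i\succ0$ for all $i$, as well as $\gamma>0$. Hence
$G_i+G_i^\top\succ0$, and $G_i$ is invertible. As $\cE$ is finite, there is
a $\rho\in(0,1)$ with
\begin{equation}\label{eq:margin}
M_e\succeq(1-\rho)\diag(H_i,\gamma I,0,0)
\end{equation}
for all $e=(i,j,l)$. Along any trajectory, write $x_k=G_{i_k}y_k$ and set
\begin{equation}\label{eq:W}
W_k\coloneqq y_k^\top H_{i_k}y_k=2y_k^\top x_k-y_k^\top S_{i_k}y_k .
\end{equation}

For $v\in\mathbb{R}^n$, let $\xi=\col(y_k,w_k,-v,-z_k/\gamma)$. By
\eqref{eq:css}, the lower left $2\times2$ block of $M_{e_k}$ maps
$\col(y_k,w_k)$ to $\col(x_{k+1},z_k)$. Therefore
\begin{equation}\label{eq:identity}
\begin{aligned}
\xi^\top M_{e_k}\xi={}&W_k+\gamma|w_k|^2-\gamma^{-1}|z_k|^2\\
&-\bigl[\,2v^\top x_{k+1}-v^\top S_{i_{k+1}}v\,\bigr].
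\end{aligned}
\end{equation}
For $v=y_{k+1}$, the bracket is $W_{k+1}$ by \eqref{eq:W}, so
\eqref{eq:margin} gives
\begin{equation}\label{eq:step}
W_{k+1}+\gamma^{-1}|z_k|^2\le\rho\bigl(W_k+\gamma|w_k|^2\bigr).
\end{equation}

If $w=0$, then $W_k\le\rho^kW_0$. This gives \eqref{eq:exp}, because $W_k$
is one of finitely many positive definite quadratic forms in $x_k$. If
$x_0=0$, we sum \eqref{eq:step} over $k<T$, use $W_0=0$ and $W_k\ge0$, and
let $T\to\infty$. This gives
$\|z\|^2\le\rho\gamma^2\|w\|^2<\gamma^2\|w\|^2$ for $0<\|w\|<\infty$, which
proves $\ell_2$-performance.

Finally, for $v=S_{i_{k+1}}^{-1}x_{k+1}$ the bracket is $V_{k+1}$, so
\eqref{eq:step} also holds with $V_{k+1}$ in place of $W_{k+1}$. By
\eqref{eq:W},
\begin{equation}\label{eq:square}
V_k-W_k=(x_k-S_{i_k}y_k)^\top S_{i_k}^{-1}(x_k-S_{i_k}y_k)\ge0 .
\end{equation}
Thus $V_{k+1}\le\rho W_k\le\rho V_k$ whenever $w_k=0$.
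\end{proof}

\subsection{Comparison with the earlier proofs}
The proof works because the two diagonal blocks that belong to a node $j$
add up to $G_j+G_j^\top$. On an edge entering $j$, the block $S_j$ and the
cross terms contribute $-y_{k+1}^\top H_jy_{k+1}$. On the next edge, the
upper left block contributes $+y_{k+1}^\top H_jy_{k+1}$. These terms cancel
exactly, so the LMIs can be added along a walk as they stand.

The proofs in \cite{Seidel,Lang} work with $V_k$ throughout. Its matrix
$S_i^{-1}$ does not occur in \eqref{eq:lmi}, and their matrix
transformations serve to produce it. The only remnant of those steps here
is \eqref{eq:square}, the vector form of the familiar bound
$G^\top S^{-1}G\succeq G+G^\top-S$ \cite{DRI02,OGB02}. It is used only for
the additional assertion about $V_k$. Stability and the gain bound need
neither this inequality nor the inverse of $S_i$.

\section{LIFTED SYSTEM}\label{sec:lifted}
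We now deduce the lifted analysis result from Theorem~\ref{thm:main}. The
construction is that of \cite{Seidel}, which draws on \cite{Lins17,Chen}.
We derive it here to keep the argument self-contained.

\subsection{Main idea and lifting}
As in \cite{Seidel}, assume from now on that no $\mu\vdash\lambda$ has more
than $s-1$ consecutive losses. Let $0=\tau_0<\tau_1<\cdots$ be the
successful instants, and let
$\alpha_t=\tau_{t+1}-\tau_t-1\in\{0,\dots,s-1\}$. One lifted step covers
the interval from one success to the next:
\begin{align*}
\tilde x_t&=x_{\tau_t},\qquad \tilde u_t=u_{\tau_t}=K\tilde x_t,\\
\tilde w_t&=\col(w_{\tau_t},\dots,w_{\tau_{t+1}-1}),\\
\tilde z_t&=\col(z_{\tau_t},\dots,z_{\tau_{t+1}-1}).
\end{align*}

\begin{definition}[Lifted WHRT graph]
A graph with labels in $\{0,\dots,s-1\}$ is a lifted WHRT graph for
$\lambda$ if the sequence $\alpha$ of each $\mu\vdash\lambda$ is the label
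sequence of some walk.
\end{definition}

\subsection{Application to WHRT control systems}
Set $h_0=1$ and $h_d=h$ for $d\ge1$. By \eqref{eq:input},
$u_{\tau_t+d}=h_d\tilde u_t$ for $0\le d\le\alpha_t$. Iterating
\eqref{eq:plant} gives, for $0\le d\le\alpha_t+1$,
\begin{equation}\label{eq:between}
x_{\tau_t+d}=A^d\tilde x_t+\sum_{\nu=0}^{d-1}A^{d-1-\nu}
\bigl(h_\nu B\tilde u_t+B^ww_{\tau_t+\nu}\bigr).
\end{equation}
With $l=\alpha_t$, it follows that
\begin{equation}\label{eq:lifted}
\begin{aligned}
\tilde x_{t+1}&=\tilde A_l\tilde x_t+\tilde B_l\tilde u_t
+\tilde B^w_l\tilde w_t,\\
\tilde z_t&=\tilde C_l\tilde x_t+\tilde D_l\tilde u_t
+\tilde D^w_l\tilde w_t,
\end{aligned}
\end{equation}
where, with block indices $d,\nu\in\{0,\dots,l\}$,
\begin{align*}
\tilde A_l&=A^{l+1},\qquad
\tilde B_l=\textstyle\sum_{\nu=0}^{l}h_\nu A^{l-\nu}B,\\
(\tilde B^w_l)_\nu&=A^{l-\nu}B^w,\qquad (\tilde C_l)_d=CA^d,\\
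(\tilde D_l)_d&=h_dD+\textstyle\sum_{\nu=0}^{d-1}h_\nu CA^{d-1-\nu}B,\\
(\tilde D^w_l)_{d\nu}&=
\begin{cases}
CA^{d-1-\nu}B^w,&\nu<d,\\
D^w,&\nu=d,\\
0,&\nu>d.
\end{cases}
\end{align*}
For $h=0$ and $h=1$, these are the matrices of \cite{Seidel} for the zero
and the hold strategy.

To include switched controllers, we attach a gain $K_i$ to each node of a
lifted WHRT graph and use $\tilde u_t=K_{i_t}\tilde x_t$ along a walk with
labels $\alpha$. Implementing this requires the node $i_t$ to be known at
time $\tau_t$. The controller \eqref{eq:input} is the case $K_i=K$ and has
no such requirement. Closing the loop in \eqref{eq:lifted} gives the
\emph{lifted CSS}, whose matrices on the edge $e=(i,j,l)$ are
\begin{equation}\label{eq:closed}
\begin{aligned}
\cA_e&=\tilde A_l+\tilde B_lK_i,&\quad \cB_e&=\tilde B^w_l,\\
\cC_e&=\tilde C_l+\tilde D_lK_i,&\quad \cD_e&=\tilde D^w_l.
\end{aligned}
\end{equation}

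\subsection{$\ell_2$-performance for the lifted system}
\begin{theorem}[{\cite[Theorem~2]{Seidel}}]\label{thm:lifted}
If \eqref{eq:lmi} holds with the matrices \eqref{eq:closed} on every edge
of a lifted WHRT graph, then the lifted CSS has $\ell_2$-performance with
gain $\gamma$, it satisfies \eqref{eq:exp}, and
$\tilde x_t^\top S_{i_t}^{-1}\tilde x_t$ is a Lyapunov function.
\end{theorem}
\begin{proof}
This is a special case of Theorem~\ref{thm:main}, which allows the input
and output dimensions to depend on the edge.
\end{proof}

\begin{corollary}[{\cite[Corollary~1]{Seidel}}]\label{cor:whrt}
If the hypotheses of Theorem~\ref{thm:lifted} hold, then the WHRT control
system itself has $\ell_2$-performance with gain $\gamma$.
\end{corollary}
\begin{proof}
Fix $\mu\vdash\lambda$ and a walk with labels $\alpha$. Lifting only
regroups the entries of the signals, so $\|\tilde w\|=\|w\|$ and
$\|\tilde z\|=\|z\|$. Since $\tilde x_0=x_0$, the gain bound carries over.

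Now let $w=0$ and $\tau_t\le k<\tau_{t+1}$. Only finitely many gains and
offsets $d=k-\tau_t$ occur. Hence \eqref{eq:between} and
$u_k=h_d\tilde u_t$ give $|x_k|^2+|u_k|^2\le b|\tilde x_t|^2$ with a
constant $b$ that does not depend on the trajectory. Moreover,
$k<\tau_{t+1}\le s(t+1)$. Applying \eqref{eq:exp} to $\tilde x$ yields
\[
|x_k|^2+|u_k|^2\le bc\rho^t|x_0|^2\le bc\rho^{k/s-1}|x_0|^2 .
\]
This proves asymptotic stability for both strategies.
\end{proof}

\section{CONTROLLER SYNTHESIS}\label{sec:synthesis}
With \eqref{eq:closed}, the gain enters \eqref{eq:lmi} only through the
product $K_iG_i$. Treating this product as a new variable is the standard
linearizing substitution \cite{OBG99,DRI02}.

\begin{theorem}[{\cite[Theorem~3]{Seidel} and its switched variant}]
\label{thm:synthesis}
Suppose that matrices $S_i=S_i^\top$, $G_i$, and $R_i$ satisfy
\begin{equation}\label{eq:synthesis}
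\begin{bmatrix}
G_i+G_i^\top-S_i&\ast&\ast&\ast\\
0&\gamma I&\ast&\ast\\
\tilde A_lG_i+\tilde B_lR_i&\tilde B^w_l&S_j&\ast\\
\tilde C_lG_i+\tilde D_lR_i&\tilde D^w_l&0&\gamma I
\end{bmatrix}\succ0
\end{equation}
on every edge $(i,j,l)$ of a lifted WHRT graph. Then each $G_i$ is
invertible, and the conclusions of Theorem~\ref{thm:lifted} and
Corollary~\ref{cor:whrt} hold for the gains $K_i=R_iG_i^{-1}$. In
particular, if $G_i=G$ and $R_i=R$ for all $i$, they hold for the
non-switched controller $K=RG^{-1}$.
\end{theorem}
\begin{proof}
The diagonal blocks give $G_i+G_i^\top\succ S_i\succ0$ for every node, so
$G_i$ is invertible. Since $R_i=K_iG_i$, the inequality
\eqref{eq:synthesis} is \eqref{eq:lmi} with the matrices
\eqref{eq:closed}.
\end{proof}

\section{NUMERICAL EXAMPLE}\label{sec:example}
A scalar example illustrates \eqref{eq:identity} and shows that $W_k$ and
$V_k$ are different functions. Take $x_{k+1}=x_k+u_k+w_k$ and $z_k=x_k$,
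with $K=-1$, the zero strategy, and at least one success in any two
consecutive attempts. A WHRT graph has the edges $(1,1,1)$, $(1,2,0)$, and
$(2,1,1)$.

Choose $\gamma=4$, $S_1=G_1=1$, $S_2=2$, and $G_2=3$. The leading principal
minors of $M_e$ on the three edges are $(1,4,3,9)$, $(1,4,3,5)$, and
$(4,16,12,21)$, so Theorem~\ref{thm:main} applies. At node~1 we have
$W_k=V_k=x_k^2$. At node~2 we have $W_k=\frac49x_k^2$, whereas
$V_k=\frac12x_k^2$. On the loss edge $e=(1,2,0)$, the choice $v=y_{k+1}$
gives
\[
M_e=\begin{bmatrix}1&0&1&1\\0&4&1&0\\1&1&2&0\\1&0&0&4\end{bmatrix},
\qquad
\xi=\begin{bmatrix}x_k\\w_k\\-(x_k+w_k)/3\\-x_k/4\end{bmatrix}.
\]
Multiplying out, we find
\[
\xi^\top M_e\xi=\underbrace{x_k^2-\tfrac49(x_k+w_k)^2}_{W_k-W_{k+1}}
+4w_k^2-\tfrac14z_k^2,
\]
with no remainder term.

\section{CONCLUSIONS}\label{sec:conclusion}
We proved the $\ell_2$-performance theorem of Seidel, Lang, and Allg\"ower
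from a single identity. In the coordinates defined by the slack variable,
the upper left block of their LMI is a storage function and the LMI itself
is the dissipation inequality. This gives exponential stability and the
strict gain bound together, without transforming the LMI. The original
Lyapunov function follows from the same identity and one completed square.
For a bounded number of consecutive losses, the lifted analysis and
synthesis results follow as well. As in the original work, the conditions
are sufficient, and we make no claim of necessity.

\end{document}
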